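# Confidence Plus Margin: The Limits of Label Correction under an Unknown Transition Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy labels are often corrected by a classifier that was trained on them. The guarantee of Zheng et al. (2020) for this approach has an additive term that need not vanish even when the classifier fits the noisy posterior perfectly. We study when such a term can be avoided, for class-conditional noise with an unknown invertible transition matrix.

Suppose it is known that every class occurs and that every clean posterior has confidence at least $p$ and margin at least $\gamma$, where $2p-1\le\gamma<p$. We prove that the noisy distribution determines the Bayes labels, up to renaming and for every number of classes, **if and only if $p+\gamma>1$**.

A stable form of this theorem applies under a Tsybakov condition with constants $(C,\lambda,t_0)$. Let $t_0>1/2$ and let the classifier's error $\epsilon$ be small enough. Then one trusted high-margin example per class gives error $C(1-t_0+O(\epsilon))^\lambda$. Without trusted examples, roughly balanced classes are recovered up to renaming with error $O(C)$. We prove lower bounds of both orders. If $t_0<1/2$, the worst-case error over all numbers of classes is 1, however small $C$ is.

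## 1. Introduction

Large training sets contain wrong labels. A common remedy is to fit a classifier $f$ to the noisy data and let it decide which labels to replace. Zheng et al. (2020) analyzed this idea under the Tsybakov margin condition. Their likelihood ratio test replaces an observed label $\tilde y$ by the prediction $m_x=\arg\max_i f_i(x)$ when $f_{\tilde y}(x)/f_{m_x}(x)$ is small. They bound the probability of a wrong replacement, and that of a wrong retention, by
$$C\,[O(\max(\epsilon,\xi))]^\lambda+\Psi,\qquad \Psi=\Pr\big[h^*(x)\notin\{m_x,\tilde y\}\big].$$
Here $h^*$ is the Bayes classifier, $\epsilon$ is the error of $f$, and $\xi$ is the error in the test's threshold. Their supplement leaves the treatment of $\Psi$ open.

A large margin does not rescue a rule that looks only at $f(x)$ and $\tilde y$. Take a binary point of class 1 with margin $t<1$, and flip class 1 with probability $t/(1+t)<1/2$. The noisy posterior is $(\frac12,\frac12)$, as it is for the mirror image of this example. Such a rule errs with probability at least $1/2$ on one of the two.

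A corrector can also compare the values of $f$ at different points. These form an unknown linear image of the clean posteriors, and that image may reveal the classes. Our contributions are as follows.

- **An exact identifiability criterion.** If all posteriors have confidence at least $p$ and margin at least $\gamma$, and all classes occur, the threshold is $p+\gamma>1$ (Theorems 1 and 2). The positive result is stable when some classes are missing, with constants independent of the number of classes.
- **Bounds without $\Psi$.** If the Tsybakov condition extends to a level $t_0>1/2$ and $f$ is accurate enough, we bound the correction error using either one trusted high-margin example per class or bounds on the class masses (Theorem 3).
- **Lower bounds for every corrector.** Below $t_0=1/2$ no guarantee holds uniformly in the number of classes (Theorem 5). Above it, the orders of our bounds are attained by examples (Theorem 6).

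### 1.1. Related Work

One line of work identifies the transition matrix. It assumes anchor points, whose clean labels are certain (Scott et al., 2013; Patrini et al., 2017), or sufficiently scattered posteriors (Li et al., 2021). Both conditions need posteriors that reach the boundary of the simplex. Barbarino et al. (2025) prove robustness under a stronger scattering condition, and de Juan et al. (2026) bound the estimation error when anchors are imperfect. Zhu et al. (2021) assume instead that neighboring points share their true label. In our setting all posteriors may be far from the vertices and strictly inside the simplex. The transition matrix is then not identifiable, although the Bayes labels are.

A second line studies the Bayes classifier directly. Bakshi and Maity (2023) show that it is in general not identifiable under unknown noise. Zhu et al. (2024) show that the noisy and clean Bayes classifiers coincide for deterministic labels under diagonally dominant noise, and for all posteriors only under symmetric noise. Our criterion locates the boundary between these negative and positive cases. Zhang et al. (2021) obtain guarantees for iterated correction under feature-dependent noise, which they require to vanish polynomially as the confidence approaches 1.

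Several of our tools are borrowed. Kong (2021) treats label recovery under an unknown linear distortion as affine-invariant clustering. Procedure 1 below inverts a transition matrix estimated from a few examples, as in Patrini et al. (2017); trusted examples are used for this estimate by Hendrycks et al. (2018). Only its analysis is new. Section 3.1 adapts the redundancy test of separable matrix factorization (Arora et al., 2012). Bounding a rank by a trace or a Frobenius norm is a standard device (see Alon, 2009).

## 2. The Main Theorem: When the Noisy Posterior Determines the Correct Labels

We ask whether two models can produce the same noisy data and yet divide the points into classes differently. We first fix notation, then state and prove the main theorem, and finally show that its threshold is exact.

### 2.1. Preliminaries and Assumptions

There are $K\ge2$ classes. A *model* consists of a distribution of $x$, a clean posterior $\eta(x)$ in the probability simplex of $\mathbb R^K$, and an invertible row-stochastic matrix $T=(\tau_{ij})$. The noisy label $\tilde y$ has posterior $\tilde\eta=T^\top\eta$. The *correct label* is $h^*(x)=\arg\max_i\eta_i(x)$.

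For a probability vector $q$ with largest coordinate $u$, we call $u$ its *label*, $q_u$ its *confidence*, and $\operatorname{mar}(q)=q_u-\max_{j\ne u}q_j$ its *margin*.

**Definition 1.** A probability vector is *$(p,\gamma)$-clear* if its confidence is at least $p$ and its margin is at least $\gamma>0$.

We always have $\operatorname{mar}(q)\ge2q_u-1$ and $q_u\ge\operatorname{mar}(q)+(1-\operatorname{mar}(q))/K$. So apart from the case $p=\gamma=1$, any such assumption can be tightened to one with $2p-1\le\gamma<p$.

We use two elementary facts. First, the off-label part $\bar q=q-q_ue_u$ satisfies
$$\|\bar q\|_1+\|\bar q\|_\infty=1-\operatorname{mar}(q).\tag{1}$$
Second, suppose column $j$ of a square matrix $P$ has label $j$ and confidence at least $p>1/2$, for every $j$. By the triangle inequality,
$$\|Pz\|_1\ge(2p-1)\|z\|_1.\tag{2}$$
The same holds for principal submatrices. In particular, vectors with distinct labels and confidence above $1/2$ are linearly independent.

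**The correction problem.** The noisy classifier $f$ takes values in the simplex and satisfies $\|f(x)-\tilde\eta(x)\|_\infty\le\epsilon$ for all $x$. A *corrector* receives $f$, the distribution of $x$, and the constants in the assumptions. It outputs a possibly randomized rule $\hat y(x,\tilde y)$. When $\epsilon=0$ it knows the entire noisy distribution, so lower bounds for that case apply to any learner with unlimited noisy data.

An arbitrary $T$ can permute the class names. We therefore use two errors,
$$\operatorname{err}=\Pr[\hat y\ne h^*(x)],\qquad \operatorname{err}^*=\min_{\pi}\Pr[\hat y\ne\pi(h^*(x))],$$
where $\pi$ ranges over permutations of the classes. All lower bounds are proved for the smaller quantity $\operatorname{err}^*$, in expectation over the corrector's randomness.

### 2.2. The Main Theorem

**Theorem 1.** *Let $\gamma\le p$ and $\sigma:=p+\gamma-1>0$. Let $\eta$ and $\eta'$ be $(p,\gamma)$-clear at every point of a set $G$, and suppose that $\eta'=A\eta$ for an invertible matrix $A$. Let $r$ be the number of labels that $\eta$ never takes on $G$, plus the corresponding number for $\eta'$.*

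*After renaming the classes of $\eta'$, there is a set $B$ of at most $3r/\sigma^3$ labels with the following property: whenever the two labels of a point of $G$ differ, one of them lies in $B$. In particular, if $r=0$, the labels agree on all of $G$.*

**Implication of the theorem.** Two models with the same noisy posterior satisfy $\eta'=(T'^\top)^{-1}T^\top\eta$. If both are clear and use every class, they have the same correct labels up to renaming. This holds at any noise level. For example, a margin of $1/2$ suffices, although the confidence may then be as low as $\frac12+\frac1{2K}$. The bound for $r>0$ will allow whole classes to lie in a low-margin region.

#### 2.2.1. Proof of Theorem 1

**Preliminary Lemmata.** Form a bipartite multigraph whose two sides are the classes of $\eta$ and of $\eta'$. Each point of $G$ is an edge joining its two labels. Lemma 1 shows that one example per class determines the other labels, which settles the case of a perfect matching. Lemma 2 constructs linear maps that suppress off-label mass. Lemma 3 uses them to show that a nearly perfect matching always exists.

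**Lemma 1.** *Let $\gamma\le p$, $p>1/2$ and $p+\gamma\ge1$. Let column $j$ of $P\in\mathbb R^{K\times K}$ be $(p,\gamma)$-clear with label $j$, for every $j$. Let $q$ have label $u$ and margin greater than $1-p$. Then $z=P^{-1}q$ satisfies*
$$z_u-z_v\ge\operatorname{mar}(q)-(1-p)>0\qquad\text{for all }v\ne u.$$

*Proof.* Write column $j$ as $pe_j+b_j$. Then $b_j\ge0$, $\|b_j\|_1=1-p$, and $b_j(v)\le b_j(j)+p-\gamma$ for all $v$.

The coordinates of $z$ sum to 1. Let $z_j^\pm$ be their positive and negative parts, and put $N=\sum_jz_j^-$ and $b^\pm=\sum_jz_j^\pm b_j$. Thus $q=pz+b^+-b^-$. For $S=\{u\}\cup\{j:z_j<0\}$ we have
$$\sum_{i\in S}z_i=z_u^+-N,\qquad \sum_{i\in S}b^+(i)\le(1-p)(1+N),$$
$$\sum_{i\in S}b^-(i)\ge\sum_jz_j^-b_j(j)\ge b^-(v)-(p-\gamma)N.$$
Since $q\ge0$, it follows that
$$q_u\le\sum_{i\in S}q_i\le pz_u^++1-p-b^-(v)-(p+\gamma-1)N.$$
Also $q_v\ge pz_v-b^-(v)$. Subtracting gives
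$$p\,(z_u^+-z_v)\ge\operatorname{mar}(q)-(1-p)>0.$$
If $z_u\le0$, every other coordinate would be negative, which is impossible. Hence $z_u^+=z_u$, and the claim follows from $p\le1$. ∎

**Lemma 2.** *Let $\gamma\le p$ and $p+\gamma>1$. Let $O$ be a set of classes, and for $j\in O$ let $q^j$ be clear with label $j$. For $j\notin O$, let $v_j$ be vectors in a Euclidean space with norms at most 1 and pairwise inner products at most 0.*

*There is a linear map $L$ with $Le_j=v_j$ for $j\notin O$ and $Lq^j=0$ for $j\in O$. It satisfies $\|L\bar q\|_2\le(1-\gamma)/2$ for every clear $q$.*

*Proof.* By (2), the equations $Lq^j=0$ determine the vectors $Le_j$, $j\in O$, uniquely.

For a set $U$ disjoint from $O$, we have $\|L\mathbf 1_U\|_2\le\sqrt{|U|}\le(|U|+1)/2$. A nonnegative vector $y$ is the integral over $0\le t<\|y\|_\infty$ of the indicators of $\{j:y_j>t\}$. So if $y$ vanishes on $O$, then
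$$\|Ly\|_2\le\tfrac12\big(\|y\|_1+\|y\|_\infty\big).$$
Let $h=\max\{\frac12,\max_{j\in O}\|Le_j\|_2\}$. Splitting $\bar q$ into its parts on and off $O$ and using (1), we get $\|L\bar q\|_2\le h(1-\gamma)$ for every clear $q$.

Suppose $h>1/2$, and let $j\in O$ attain it. The equation $Lq^j=0$ gives $ph\le\|L\bar q^j\|_2\le h(1-\gamma)$. This contradicts $p+\gamma>1$. ∎

**Lemma 3.** *Under the assumptions of Theorem 1, the graph has a matching of size at least $K-r/\sigma$.*

*Proof.* Choose an inclusion-minimal set of edges covering the $2K-r$ non-isolated vertices. Each chosen edge has an endpoint that no other chosen edge covers, so the components are stars.

Let there be $n$ chosen edges, and let $D=\sum_\Gamma(|\Gamma|-1)$, where $|\Gamma|$ is the number of edges in the star $\Gamma$. Counting vertices gives $2K-r=2n-D$. Consider the linear dependencies among the chosen points:
$$W=\Big\{w\in\mathbb R^n:\sum_xw_x\eta(x)=0\Big\},\qquad \dim W\ge n-K=\frac{D-r}2.\tag{3}$$
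Since $\eta'=A\eta$, these are dependencies of $\eta'$ as well. We will bound $\dim W$ from above.

*Step 1: weights on a star.* Let $\Gamma$ have at least two edges. In one model its points share a label, the center; call their confidences there $g_x$. In the other model they have distinct labels, the leaves; call those confidences $g_x'$. Choose $\theta\in(0,1]$ so that the numbers $a_x=\theta g_x/p$ satisfy
$$\sum_{x\in\Gamma}\frac{a_x^2}{1+a_x^2}=1.$$
This is possible because the sum is 0 at $\theta=0$ and at least $|\Gamma|/2\ge1$ at $\theta=1$. Put $\omega_x=1/(1+a_x^2)$. Then
$$\sum_{x\in\Gamma}\omega_x=|\Gamma|-1,\qquad\sum_{x\in\Gamma}\omega_xa_x^2=1.\tag{4}$$
By the second identity and Cauchy–Schwarz, $H=\operatorname{diag}(1/\omega_x)-aa^\top$ is positive semidefinite. Its diagonal entries are 1 and its other entries are negative. Let $(\xi_x)_{x\in\Gamma}$ be vectors with Gram matrix $H$. For all real $(w_x)$,
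$$\Big(\sum_{x\in\Gamma}a_xw_x\Big)^2+\Big\|\sum_{x\in\Gamma}w_x\xi_x\Big\|_2^2=\sum_{x\in\Gamma}\frac{w_x^2}{\omega_x}.\tag{5}$$

*Step 2: two linear maps.* Assign a vector of length $\theta$ to the center of $\Gamma$, and the vector $(p/g_x')\xi_x$ to the leaf of $x$. Use mutually orthogonal subspaces for different stars. Assign 0 to isolated vertices.

On each side of the graph, apply Lemma 2 to these vectors. Take $O$ to be the classes in one-edge stars, and the $q^j$ to be the posteriors of those edges. We obtain maps $L$ and $L'$.

*Step 3: the dimension bound.* Let $I$ be the set of chosen points in stars with at least two edges. For $x\in I$ put $E_x=(L\bar\eta(x),L'\bar\eta'(x))$. By Lemma 2, $\|E_x\|_2^2\le(1-\gamma)^2/2$.

Take $w\in W$. Apply $L$ to $\sum w_x\eta(x)=0$ and $L'$ to $\sum w_x\eta'(x)=0$. The points outside $I$ disappear. In each equation, move the off-label parts to the right and take squared norms.

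On the left, a star contributes $p^2(\sum a_xw_x)^2$ in the model containing its center and $p^2\|\sum w_x\xi_x\|_2^2$ in the other. Adding the two equations and using (5),
$$p^2\sum_{x\in I}\frac{w_x^2}{\omega_x}=\Big\|\sum_{x\in I}w_xE_x\Big\|_2^2.$$
Thus the matrix with columns $\sqrt{\omega_x}\,E_x/p$ is an isometry on the space $\{(w_x/\sqrt{\omega_x})_{x\in I}:w\in W\}$. This space has dimension $\dim W$, because the chosen points outside $I$ are linearly independent by (2). The squared Frobenius norm of the matrix is therefore at least $\dim W$. With $\rho=(1-\gamma)/p<1$, (4) gives
$$\dim W\le\frac{\rho^2}2\sum_{x\in I}\omega_x=\frac{\rho^2D}2.$$
Comparing with (3), we get $(1-\rho^2)D\le r$. Since $1-\rho^2\ge1-\rho\ge\sigma$, we have $D\le r/\sigma$. One edge from each star forms a matching of size $n-D=K-(D+r)/2\ge K-r/\sigma$. ∎

**Proof of Theorem 1 using the Lemmata.** Rename the classes so that the matching joins $j$ to $j$ for all $j$ in a set $M$. Put $r'=K-|M|\le r/\sigma$.

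For $j\in M$, let column $j$ of $P$ and of $P'$ be the two posteriors of the matched point. For $j\notin M$, let both columns be $e_j$. Define
$$Z(x)=\big(P^{-1}\eta(x)-P'^{-1}A\eta(x)\big)_M\in\mathbb R^M.$$
This is a linear function of $\eta(x)$. It vanishes at the $|M|$ linearly independent matched points, so its rank is at most $r'$. By (2), $\|Z(x)\|_1\le2/(2p-1)\le2/\sigma$ on $G$.

Call $x\in G$ a *conflict* if its labels $u$ under $\eta$ and $v$ under $\eta'$ are distinct elements of $M$. Lemma 1, applied in both models, gives $Z_u(x)-Z_v(x)\ge2\sigma$.

Take a maximal family of conflicts $x_1,\dots,x_s$ whose label pairs $\{u_i,v_i\}$ are disjoint. Consider the $s\times s$ matrix with $(j,i)$ entry $Z_{u_j}(x_i)-Z_{v_j}(x_i)$. Its trace is at least $2\sigma s$, and it has at most $r'$ nonzero eigenvalues. Its columns have $\ell_1$ norm at most $2/\sigma$, which bounds the modulus of every eigenvalue. Hence $s\le r'/\sigma^2$.

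Let $B$ consist of the labels outside $M$ together with all the $u_i$ and $v_i$. By maximality, every point with two different labels has one of them in $B$. Finally, $|B|\le r'+2s\le3r/\sigma^3$. ∎

### 2.3. Tightness of the Threshold

**Theorem 2.** *Let $2p-1\le\gamma<p$ and $p+\gamma\le1$. For some $K$, there are two models on $K+1$ equally likely points such that:*

- *all clean posteriors are $(p,\gamma)$-clear, and the noisy posteriors coincide;*
- *both transition matrices satisfy $\tau_{ii}>\tau_{ij}$ for $j\ne i$;*
- *the correct labels agree on $K$ points, one from each class, and differ on the last point.*

*Every corrector has $\operatorname{err}^*\ge\frac1{2(K+1)}$ on one of the two, even with $\epsilon=0$.*

*Proof.* The assumptions give $\gamma<1/2$ and $p\le2/3$. Raise $p$ to $\min(1-\gamma,\frac23)$, and then raise $\gamma$ to $1-p$. Now $\frac12<p\le\frac23$. Put $d=2p-1$ and $\nu=2-3p$, so that $p+d+\nu=1$ and $p-\nu=2d$.

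Use classes 1 and 2 and two further groups $U,V$ of $\ell\ge\max(1,\nu/d)$ classes each. Let $c_U,c_V$ be the uniform distributions on these groups. Define the columns of $P$ by
$$q^1=e_1,\qquad q^j=pe_j+de_1+\nu c_V\ \ (j\in\{2\}\cup U),\qquad q^j=pe_j+de_2+\nu c_U\ \ (j\in V).$$
Column $j$ is clear with label $j$, since $p-d=\gamma$ and $\nu/\ell\le d$. For
$$z=\tfrac12(e_1+e_2)+\tfrac{\nu}{4d}(c_U-c_V)$$
we compute
$$Pz=\big(p+\tfrac\nu4\big)e_1+\big(\tfrac p2-\tfrac\nu4\big)e_2+\tfrac\nu2c_U.$$
This is a probability vector. Its first two entries differ by $1-p=\gamma$, and its remaining entries are at most $d$. So it is clear with label 1.

Let $S$ exchange coordinates 1 and 2, and put $P'=SPS$. Column $j$ of $P'$ is clear with label $j$. Since $Sz=z$, the vector $P'z=SPz$ is clear with label 2.

The first model has posteriors $Pe_1,\dots,Pe_K,Pz$ and
$$T^\top=\theta P^{-1}+(1-\theta)\mathbf 1\mathbf 1^\top/K,$$
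where $\theta>0$ is small enough to make all entries positive. The second model uses $P'$ in place of $P$. We have
$$T^\top P=T'^\top P'=\theta I+(1-\theta)\mathbf 1\mathbf 1^\top/K.$$
So both transition matrices are invertible and the noisy posteriors agree. Lemma 1 with $q=e_i$ gives $\tau_{ii}>\tau_{ij}$.

The two partitions differ, so by the triangle inequality the two values of $\operatorname{err}^*$ sum to at least $1/(K+1)$. ∎

## 3. The Algorithm: Label Correction in Seed Coordinates

We now allow small margins, under the multiclass condition used by Zheng et al. (2020).

**Assumption 1 (Tsybakov Condition).** For constants $C,\lambda>0$ and $t_0\in(0,1)$, we have $\Pr[\operatorname{mar}(\eta(x))\le t]\le Ct^\lambda$ whenever $0<t\le t_0$.

Points $x_1,\dots,x_K$ are *trusted seeds* if $h^*(x_j)=j$ and each has margin greater than $t_0$.

> **Procedure 1** `Seed-Correction`
>
> **Input:** $f$, seeds $x_1,\dots,x_K$, a point $x$.
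>
> 1. Solve $f(x)=\sum_jz_jf(x_j)$ for $z$.
> 2. Output $\hat y=\arg\max_jz_j$.

Without trusted seeds, we use the following rule. We make no claim about its running time.

> **Procedure 2** `Feasible-Correction`
>
> **Input:** $f$, the distribution of $x$, the constants of Theorem 3.
>
> 1. Choose any pair $(\eta',T')$ that satisfies the assumptions of Theorem 3, including the class mass bounds.
> 2. Output $\hat y=\arg\max_j\eta'_j(x)$.

**Theorem 3.** *Suppose that Assumption 1 holds, that $\|(T^\top)^{-1}\|_{\infty\to\infty}\le\kappa$, and that*
$$\zeta:=1-t_0+(K+4)\kappa\epsilon<\tfrac12.$$

*(a) With trusted seeds, Procedure 1 has $\operatorname{err}\le C\zeta^\lambda$.*

*For (b) and (c), suppose also that $0<\pi_-\le\Pr[h^*(x)=j]\le\pi_+$ for every $j$.*

*(b) If $\pi_->2Ct_0^\lambda$, Procedure 2 has $\operatorname{err}^*\le2C\zeta^\lambda$.*

*(c) For any $\pi_-$, Procedure 2 has*
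$$\operatorname{err}^*\le\frac{26\,\pi_+/\pi_-}{(1-2\zeta)^3}\,Ct_0^\lambda.$$

*Proof.* We first absorb the error of $f$. Let $\beta=\kappa\epsilon$ and
$$\eta^\circ(x)=\frac{(I+\beta\mathbf 1\mathbf 1^\top)(T^\top)^{-1}f(x)}{1+K\beta}.$$
The vector $(T^\top)^{-1}f(x)$ sums to 1 and is within $\beta$ of $\eta(x)$ in every coordinate. Hence $\eta^\circ(x)$ is a probability vector, and it is an invertible linear image of $f(x)$.

If $\eta(x)$ has margin $t>2\beta$, then $\eta^\circ(x)$ has the same label and margin at least $(t-2\beta)/(1+K\beta)$. Put
$$\gamma^\circ=\frac{t_0-2\beta}{1+K\beta},\qquad\text{so that}\qquad1-\gamma^\circ=\frac{\zeta-2\beta}{1+K\beta}\le\zeta<\frac12.$$
Thus $\eta^\circ(x)$ is $(\gamma^\circ,\gamma^\circ)$-clear when $t>t_0$, and its margin exceeds $1-\gamma^\circ$ when $t>\zeta$.

(a) The linear system in Procedure 1 is equivalent to $\eta^\circ(x)=\sum_jz_j\eta^\circ(x_j)$. By (2) it has a unique solution. By Lemma 1 the output is correct whenever $\operatorname{mar}(\eta(x))>\zeta$. Since $\zeta<t_0$, Assumption 1 gives the bound.

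For (b) and (c), note that a feasible pair exists, because the true one is feasible. Put $\alpha=Ct_0^\lambda$. Let $G$ be the set on which both $\eta$ and $\eta'$ have margin above $t_0$. Its complement has mass at most $2\alpha$. Theorem 1 applies to $\eta^\circ$ and $\eta'^\circ$ on $G$, with $\sigma=2\gamma^\circ-1\ge1-2\zeta$.

(b) Every class of either model meets $G$, so $r=0$. After renaming, the labels agree on $G$. Choose one point of $G$ from each class. These are trusted seeds for both models. By (a), one and the same rule is within $C\zeta^\lambda$ of both Bayes classifiers.

(c) In each model at most $2\alpha/\pi_-$ classes miss $G$, so $r\le4\alpha/\pi_-$. After renaming, the two Bayes classifiers disagree with probability at most
$$2\alpha+2|B|\pi_+\le2\alpha+\frac{24\,\alpha\,\pi_+}{\pi_-\sigma^3}.$$
This is at most the stated bound. ∎

**Remark 1.** Zheng et al. estimate $C=0.23$ and $\lambda=1.04$ on CIFAR10, over the range $t\le0.9$. If these constants are taken at face value and $\epsilon=0$, part (a) gives an error of about $2.1\%$ for every invertible transition matrix.

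### 3.1. Finding Seeds by Linear Programming

In part of the identifiable region, seeds can be found efficiently without supervision.

**Theorem 4.** *Let $\epsilon=0$, $2p-1\le\gamma\le p$ and $4p+\gamma>3$. Suppose that $n$ given points are all $(p,\gamma)$-clear and include every class. Their correct labels can be recovered, up to renaming, by solving at most $n$ linear programs and running Procedure 1.*

*Proof.* Visit the points in any order. Delete $x$ if $f(x)=\sum_yw_yf(y)$ for some $w$ supported on the other remaining points, with $\|w\|_1\le1/(2p-1)$. This equation is equivalent to the same equation for $\eta$.

Suppose $x$ is the last remaining point of class $u$. Every other remaining point has $0\le\eta_u(y)\le(1-\gamma)/2$. Since $\sum_yw_y=1$, the norm bound gives $\sum_yw_y^+\le p/(2p-1)$. Deleting $x$ would therefore require
$$p\le\frac{1-\gamma}2\cdot\frac p{2p-1},$$
which contradicts $4p+\gamma>3$. So no class disappears.

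If $x$ is not the last point of its class, choose one other remaining point from each class. By (2), they represent $x$ within the norm bound, so $x$ is deleted.

Exactly one point per class survives. The assumptions imply $p+\gamma>1$, so Lemma 1 shows that Procedure 1 recovers all labels from these points. ∎

For example, any margin greater than $3/5$ is enough.

## 4. Lower Bounds

We now test Theorem 3 against all correctors. The first construction shows that the level $t_0=1/2$ cannot be lowered.

**Theorem 5.** *Let $t_0<1/2$, let $k\ge2$ be an integer, and let $\iota>0$. For some $K$, there is a finite family of models with the following properties. They have the same noisy distribution and common trusted seeds. They satisfy Assumption 1 for all $C,\lambda>0$, and $\tau_{ii}>\tau_{ij}$ for $j\ne i$.*

*Given $f=\tilde\eta$ and the seeds, every corrector has $\operatorname{err}^*\ge1-1/k-\iota$ on some member of the family. For $k=2$, each class is flipped to a single other class, with probability $1/3$.*

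*Proof.* Choose $\ell$ with $\frac12-\frac1{2\ell}>t_0$. Take $k$ main classes and, for $j=1,\dots,m$, two groups $U_j,V_j$ of $\ell$ classes each. Thus $K=k+2\ell m$. Let $c$, $c_{U_j}$ and $c_{V_j}$ be the uniform distributions on the main classes and on the groups.

The models are indexed by $s\in\{1,\dots,k\}^m$. Put $\theta=\frac1{3(k-1)}$. Each class $i$ has one seed and one row of $T$:

| Class $i$ | Posterior of its seed | Row $i$ of $T$ |
|---|---|---|
| main | $e_i$ | $c+\theta(e_i-c)$ |
| in $U_j$ | $\frac12(e_i+c_{V_j})$ | $\frac23e_i+\frac13c-\theta(e_{s_j}-c)$ |
| in $V_j$ | $\frac12(e_i+c_{U_j})$ | $\frac23e_i+\frac13c+\theta(e_{s_j}-c)$ |

Each row is a probability vector whose unique largest entry is on the diagonal. The matrix is block triangular with invertible diagonal blocks. For $k=2$, the nonzero entries of each row are $2/3$ and $1/3$.

Add points $y_1,\dots,y_m$ with
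$$\eta(y_j)=\tfrac12(e_{s_j}+c_{U_j}).$$
We may assume $\iota<1$. Spread mass $1-\iota/2$ evenly over these points, and the rest evenly over the seeds. Every margin exceeds $t_0$, and $h^*(y_j)=s_j$.

At every point, the terms involving $s$ cancel in $T^\top\eta$. So the corrector's input does not depend on $s$.

Draw $s$ uniformly and condition on the corrector's rule. Let $R_j(i)$ be the probability that the rule outputs $i$ at $y_j$. For a fixed permutation $\pi$, the variables $R_j(\pi(s_j))$ are independent, lie in $[0,1]$, and have mean at most $1/k$. Only the restriction of $\pi$ to the main classes matters, and there are at most $K^k$ restrictions. Hoeffding's lemma gives
$$\mathbb E\max_\pi\frac1m\sum_{j=1}^mR_j(\pi(s_j))\le\frac1k+\sqrt{\frac{k\ln K}{2m}}.$$
For large $m$ the last term is at most $\iota/2$. The average of $\operatorname{err}^*$ over $s$ is then at least $1-1/k-\iota$. ∎

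The second construction concerns the size of the bounds above the threshold.

**Theorem 6.** *Let $1/2<t_0<1$.*

*(a) Let $K=2$, $\kappa\ge5/4$, $\zeta<1/2$ and $Ct_0^\lambda\le1/6$. Consider the models of Theorem 3(b) with $\pi_-=5/12$ and $\pi_+=7/12$. Even with trusted seeds, every corrector has*
$$\sup\operatorname{err}^*\ge\Big(\frac12-\epsilon\Big)\,C\Big(\frac{1-t_0}2+2\epsilon\Big)^\lambda.$$

*(b) Let $C\le1$ and $\epsilon=0$. For some $K$, every corrector without seeds has $\operatorname{err}^*\ge C/(6\cdot3^\lambda)$ on a model that satisfies Assumption 1 and whose class masses differ by a factor of at most 2.*

*Proof.* For $a\in(0,1)$, put $\tau=\frac{1-a}{3-a}$ and $t=\frac{1-a}2+2\epsilon$. Describe a binary posterior by $s=\eta_1-\eta_2$. Consider two models on three points:

| | $s(x_1)$ | $s(x_2)$ | $s(x_0)$ | $(\tau_{12},\tau_{21})$ | $\tilde\eta_1-\tilde\eta_2$ |
|---|---|---|---|---|---|
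| first | $1$ | $-a$ | $t$ | $(\tau,0)$ | $(1-\tau)s-\tau$ |
| second | $a$ | $-1$ | $-t$ | $(0,\tau)$ | $(1-\tau)s+\tau$ |

The noisy posteriors agree at $x_1$ and $x_2$; let $f$ equal them there. At $x_0$ we have $\tilde\eta_1=\frac12\pm(1-\tau)\epsilon$; let $f(x_0)=(\frac12,\frac12)$. In both models $\|(T^\top)^{-1}\|_{\infty\to\infty}=(3-a)/2$.

(a) Take $a>t_0$. Give $x_0$ mass $Ct^\lambda$, which is at most $1/6$ because $t\le\zeta<t_0$. Split the rest equally between $x_1$ and $x_2$. All assumptions hold, and $x_1,x_2$ are trusted seeds in both models.

Under any renaming, the two Bayes classifiers differ on mass at least $Ct^\lambda$. The two laws of $(x,\tilde y)$ are within total variation distance $2\epsilon Ct^\lambda$. So the two errors sum to at least $(1-2\epsilon)Ct^\lambda$. Let $a$ decrease to $t_0$.

(b) Take $a=t=1/3$ and $n=\lceil2\cdot3^\lambda/C\rceil\ge3$. Add $n-3$ noiseless classes, each consisting of one point of confidence 1. Make all $n$ points equally likely.

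Two points have margin $1/3$ and the others have margin 1. Assumption 1 holds because $2/n\le C3^{-\lambda}$. Each class has mass $1/n$ or $2/n$. The two models have the same noisy distribution and different partitions, so one of the errors is at least $1/(2n)\ge C/(6\cdot3^\lambda)$. ∎

**Discussion.** Fix $\lambda$ and $t_0$, let $\epsilon=0$, and allow any number of classes whose masses differ by a factor of at most 2. If $t_0>1/2$, Theorems 3(c) and 6(b) show that the minimax value of $\operatorname{err}^*$ is $\Theta(C)$ as $C\to0$. If $t_0<1/2$, Theorem 2 with $\gamma>t_0$ keeps it above a positive constant that does not depend on $C$. Without the balance requirement, Theorem 5 raises that constant to 1.

## 5. Conclusion

Under an unknown invertible transition matrix, bounds on confidence and margin determine the correct labels up to renaming, for every number of classes, exactly when every class occurs and the tightened bounds sum to more than one. Under the Tsybakov condition, this gives a threshold at $t_0=1/2$. Above it, an accurate noisy classifier, together with trusted seeds or class mass bounds, yields guarantees without $\Psi$. Below it, no guarantee holds for all numbers of classes.

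Three questions remain open. We have not determined the minimax error at $t_0=1/2$, or the best dependence on $K$ in the $\epsilon$ term of Theorem 3. We also do not know a polynomial-time algorithm without seeds for the whole region $p+\gamma>1$.

## References

Alon, N. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 2009.

Arora, S., Ge, R., Kannan, R., and Moitra, A. Computing a nonnegative matrix factorization – provably. *STOC*, 2012.

Bakshi, S. and Maity, S. Bayes classifier cannot be learned from noisy responses with unknown noise rates. arXiv:2304.06574, 2023.

Barbarino, G., Gillis, N., and Saha, S. Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291, 2025.

de Juan, X., Mazuelas, S., Zhu, Y., and Scott, C. Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829, 2026.

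Hendrycks, D., Mazeika, M., Wilson, D., and Gimpel, K. Using trusted data to train deep networks on labels corrupted by severe noise. *NeurIPS*, 2018.

Kong, Y. Information elicitation meets clustering. arXiv:2110.00952, 2021.

Li, X., Liu, T., Han, B., Niu, G., and Sugiyama, M. Provably end-to-end label-noise learning without anchor points. *ICML*, 2021.

Patrini, G., Rozza, A., Menon, A. K., Nock, R., and Qu, L. Making deep neural networks robust to label noise: a loss correction approach. *CVPR*, 2017.

Scott, C., Blanchard, G., and Handy, G. Classification with asymmetric label noise: consistency and maximal denoising. *COLT*, 2013.

Zhang, Y., Zheng, S., Wu, P., Goswami, M., and Chen, C. Learning with feature-dependent label noise: a progressive approach. *ICLR*, 2021.

Zheng, S., Wu, P., Goswami, A., Goswami, M., Metaxas, D., and Chen, C. Error-bounded correction of noisy labels. *ICML*, 2020. arXiv:2011.10077.

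Zhu, Y., Zhang, J., Gangrade, A., and Scott, C. Label noise: ignorance is bliss. *NeurIPS*, 2024.

Zhu, Z., Song, Y., and Liu, Y. Clusterability as an alternative to anchor points when learning with noisy labels. *ICML*, 2021.
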